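# Counting Along Lines: A Short Proof of a Corrected Identifiability Theorem for Causal Differentiating Concepts

Claude

*Autonomous unpublished manuscript*

## Abstract

Goyal et al. (2025) learn the concepts behind a language model's behavior by requiring behavior classes to be related by shifts of one learned coordinate. Their main theorem states that this identifies the concepts up to permutation and scaling. The theorem cannot be proved at its stated strength, because it is false: we give a model that meets its hypotheses and in which every solution is entangled. We then give a short, elementary proof of a corrected statement. With the original classes and objective, identification holds for almost every choice of values on a finite grid, provided that each concept differentiates enough pairs of classes. In two dimensions, two pairs suffice and one does not. If the classes are refined and the sparse shifts are counted, identification holds on every finite grid. Both results follow from one counting inequality.

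## 1 Introduction

A classifier trained on the activations of a language model (LM) can determine the concepts behind a behavior up to an affine map. To interpret individual coordinates, one must also find the right axes. Goyal et al. (2025) select axes along which a change of one coordinate leads from one behavior class to another. The following running example shows what can go wrong.

**Example 1 (Four quadrants).** Two concepts $z^1,z^2$ each take values in $\{-3,-1,1,3\}$, and the behavior class is the quadrant of $z$. Changing one concept connects adjacent quadrants but never opposite ones, so the true axes connect four of the six pairs of classes. Now consider the entangled coordinates $(z^1+z^2,\ z^1-z^2)$. The points $(-3,-1),(-1,1),(1,3)$ lie in three quadrants and differ only in the first new coordinate, as do their negatives. This connects five pairs. The points $(-1,1)$ and $(1,-1)$ differ only in the second new coordinate and connect the sixth.

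The entangled coordinates do strictly better here, which refutes Theorem 2 of Goyal et al. as stated. Their proof builds on Ahuja et al. (2022a), where the learner is told which observations differ by a sparse shift. With class labels alone, the learner chooses the observations and can choose wrongly. Goyal et al. address this with a case analysis of the learner's choice, followed by an induction on the arrangement of classes. The induction has three base configurations and three kinds of step, and is carried out in two dimensions with one misaligned axis.

We keep their idea of counting connected pairs, but compare each misaligned axis directly with a true axis. This needs no induction and no analysis of the observations the learner chose. It also treats any number of misaligned axes at once.

Our contributions are as follows. (1) We show that the stated theorem is false, and remains false if the learned coordinates must also satisfy its sparsity assumption. (2) We prove a corrected theorem in every dimension with one inequality and a union bound. (3) We show that neither of the two conditions we add for the original objective can be dropped.

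## 2 Problem setting

Inputs $x$ range over a countable set, such as a set of token sequences, and each has positive probability. An input has a concept vector $z(x)\in\mathbb R^d$, where $d\ge2$, and $\mathcal Z$ is the set of concept vectors that occur. Superscripts index coordinates, and $e_1,\dots,e_d$ is the standard basis. A vector is *1-sparse* if it has exactly one nonzero entry.

Following Goyal et al., behavior is described by a label distribution $p(c\mid x)$ on $\{1,\dots,m\}$ and by a high-level model $\mathcal M$ that assigns one label to each concept vector. The *classes* are the nonempty sets $C_k=\{x:\mathcal M(z(x))=k\}$. Our theorems allow any $\mathcal M$. In our counterexamples, $\mathcal M$ returns the most probable label.

An *encoder* is a map $f(x)=\tau(g(x))\in\mathbb R^d$ computed from the activations $g(x)$. The family of encoders contains $z$ and is closed under invertible linear maps.

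**Problem.** We say that $f$ is *disentangled* if $f=DPz+b$, with $D$ invertible and diagonal, $P$ a permutation matrix, and $b$ a constant vector. Otherwise it is *entangled*. We ask when every optimal encoder is disentangled.

**Key idea.** Each learned axis is a direction in the true concept space. If it mixes concept $r$ with another concept, we replace it by $e_r$ and show that more connections between classes are gained than lost.

## 3 Identifying causal differentiating concepts

We begin with the two assumptions of Goyal et al.

**Assumption 1.** There are vectors $w_1,\dots,w_m$ such that $p(c\mid x)\propto\exp(w_c^\top z(x))$.

**Definition 1.** An *interchange intervention* on $S\subseteq\{1,\dots,d\}$ overwrites the coordinates of $z(x)$ in $S$ by those of $z(x')$ and applies $\mathcal M$. Concept $r$ *differentiates* two distinct classes if they can be ordered as $C_k,C_l$ so that:

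- (*Necessity*) for all $x\in C_k$ and $x'\in C_l$, no intervention with $r\notin S$ gives label $l$;
- (*Sufficiency*) for some $x\in C_k$ and $x'\in C_l$, the intervention with $S=\{r\}$ gives label $l$.

**Assumption 2.** Each concept differentiates at least one pair of classes.

The next assumption makes explicit two features of their argument. They invert the weight matrix, and they work with discrete concepts for which an interchanged vector is again the concept vector of an input.

**Assumption 3.** (i) The vectors $w_c-w_1$ span $\mathbb R^d$. (ii) The set $\mathcal Z=\mathcal Z_1\times\dots\times\mathcal Z_d$ is a finite grid.

The concepts need not be statistically independent. Write $n_r=|\mathcal Z_r|$. By sufficiency, Assumption 2 implies $n_r\ge2$ for every $r$.

**Method.** The learner fits an encoder and a predictor $q(c\mid x)\propto\exp(\hat w_c^\top f(x)+\beta_c)$ by minimizing

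$$\mathbb E\,[-\log q(c\mid x)].\tag{1}$$

Given a partition of the inputs into groups $G_k$, it also minimizes

$$\sum_{k<l}\ \min_{x\in G_k,\ x'\in G_l}\ \|f(x')-f(x)-\delta_{kl}\|^2,\tag{2}$$

where the learned shifts $\delta_{kl}$ are 1-sparse and span $\mathbb R^d$. A *solution* minimizes (2) among the minimizers of (1). With the classes as groups, these are Equations (3) and (4) of Goyal et al. Their main theorem asserts that, under Assumptions 1 and 2, solutions are disentangled.

**Proposition 1.** *There is a model satisfying Assumptions 1–3 for which, with the classes as groups, solutions exist and all of them are entangled.*

To state the correction, call two distinct groups *matched* by $f$ if they contain inputs $x,x'$, one in each, with $f(x')-f(x)$ 1-sparse. Let $N(f)$ be the number of matched pairs, that is, the number of terms of (2) that can be made to vanish. An encoder is *count-optimal* if it maximizes $N$ among the minimizers of (1). Count-optimal encoders always exist, whereas (2) need not attain its infimum.

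**Definition 2.** The grid is *generic* if, for all $r\ne s$, distinct segments with endpoints in $\mathcal Z_r\times\mathcal Z_s$ have distinct slopes unless they are parallel to an axis.

For fixed $n_1,\dots,n_d$, Lebesgue-almost every choice of values gives a generic grid (Appendix A).

**Definition 3.** A *profile* is a maximal set of inputs with the same distribution $p(\cdot\mid x)$.

Profiles need no further supervision, since an optimal predictor reproduces $p(\cdot\mid x)$.

**Theorem 1.** *Under Assumptions 1–3, every minimizer $f$ of (1) satisfies $z=Vf+a$ for an invertible matrix $V$ and a vector $a$.*

**Theorem 2.** *Let Assumptions 1–3 hold, and put $K=\max_{r\ne s}|\mathcal Z|/(n_rn_s)$. Suppose that either*

*(a) the groups are the classes, the grid is generic, and each concept differentiates more than $K$ unordered pairs of classes; or*

*(b) the groups are the profiles.*

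*Then every count-optimal encoder, and in particular every solution, is disentangled.*

Case (a) leaves the original method unchanged. For $d=2$ we have $K=1$, so two pairs per concept suffice. The induction of Goyal et al. also asks for several pairs along an axis, although their theorem does not. Case (b) adds no condition on the data but changes the method. There the count must replace (2), which has no minimizer.

Theorem 1 is the usual comparison of log-odds. For Theorem 2, genericity limits how often a mixed direction occurs in case (a). In case (b), every mixed direction leaves some corner of the grid without a partner. Appendix A contains the complete proofs.

## 4 Sensitivity to assumptions

**Genericity.** In Example 1, each concept differentiates two pairs and $K=1$. Only genericity fails, so it cannot be dropped from case (a).

**Imposing Assumption 2 on the learner.** Goyal et al. apply the necessity condition to the learned coordinates, although (2) does not enforce it. Enforcing it would not rescue the theorem. Take

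$$\mathcal Z=\{-1,0,1\}\times\{-5,-4,-3,4\},$$

$$w_1=(-1,0),\quad w_2=(0,-\tfrac1{10}),\quad w_3=(1,0),\quad w_4=(0,1).$$

For $y^1\in\{-1,0,1\}$, the most probable label is

$$\mathcal M(y)=\begin{cases}y^1+2&\text{if }-7\le y^2\le-1,\\ 4&\text{if }2\le y^2\le6.\end{cases}\tag{3}$$

Thus concept 1 differentiates the three pairs among $C_1,C_2,C_3$, and concept 2 differentiates the three pairs involving $C_4$. Assumptions 1–3 hold.

Let $\tilde z=(z^1,z^2-z^1)$, and rewrite the weights and the high-level model in these coordinates. Mapped back to the original coordinates, an interchange performed on $\tilde z$ differs from the same interchange on $z$ only in the second coordinate, and by at most 2. By (3), *every interchange intervention gives the same label in both systems*. In particular, $\tilde z$ satisfies Assumptions 1 and 2 with the same differentiated pairs.

Moreover, $\tilde z$ is a solution. The points $(-1,-5),(0,-4),(1,-3)$ differ only in $\tilde z^1$, and each of $C_1,C_2,C_3$ reaches $C_4$ by a change of $\tilde z^2$ alone. Hence (2) vanishes.

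**The grid assumption.** In the preceding model, $z$ and $\tilde z$ generate the same data, and both satisfy Assumptions 1, 2 and 3(i). No method can identify the concepts from those assumptions alone.

**Number of differentiated pairs.** Delete label 2 from that model and restrict it to $\{-1,1\}\times\{-5,-3,4\}$. Assumptions 1–3 still hold. The grid is now generic, since its six oblique segments have slopes $\pm1,\pm\frac72,\pm\frac92$. Concept 1 differentiates exactly $K=1$ pair, and $\tilde z$ is still a solution. The threshold in case (a) is therefore sharp for $d=2$.

**Existence of solutions.** Case (a) is not vacuous for the squared loss. Perturb the seven values of the four-class model slightly to make its grid generic. The labels are unchanged, and $z$ still matches all six pairs. Solutions therefore exist, and by Theorem 2 all are disentangled.

**The income example.** The running example of Goyal et al. is a $2\times3$ grid of genders and occupation levels. Its classes are the high row, the low row, and the two points of the middle row. Gender differentiates only one pair, so case (a) does not apply, but under Assumptions 1 and 3 a direct argument does.

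The encoder $z$ matches all pairs, so every count-optimal encoder must too. The two one-point classes force one column of $V$ to lie along the gender axis. A single multiple of the other column must then carry both middle points into the high row. A nonzero translation cannot preserve the set of two gender values, so that column lies along the occupation axis.

## 5 Related work

**Causal representation learning.** The setting, the objective and the idea of counting pairs are due to Goyal et al. (2025). We know of no other proof or correction of their theorem. Reading a sparse shift as a constraint on one column of the mixing matrix comes from Ahuja et al. (2022a). Theorem 1 and its proof are standard (Roeder et al., 2021; Ahuja et al., 2022b), and we include them for completeness. Choosing a permutation from a nonzero term of the determinant is a familiar step in sparsity arguments, for example in Lachapelle et al. (2023).

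**Geometry of the support.** Wang and Jordan (2021) and Roth et al. (2023) use product supports for disentanglement, and Ahuja et al. (2023) prove identification from bounded product supports. Our corner argument in case (b) is a discrete version of the extreme-value reasoning in that line of work. It is applied to a count of sparse differences, and does not require the learned support to be a product. Barin-Pacela et al. (2024) recover quantized factors from a different grid, formed by discontinuities of a density.

**Causal abstraction.** Interchange interventions are taken from causal abstraction (Geiger et al., 2021). Grouping inputs by their conditional outcome distribution, as in Definition 3, is the observational partition of causal feature learning (Chalupka et al., 2017).

## 6 Discussion and conclusion

Sparse changes between classes do not by themselves determine the axes of a representation, because one oblique direction may connect many pairs of classes. Once such coincidences are controlled, identification follows from a single exchange of axes. Theorem 2 is narrower than the original claim, as any true version must be. It concerns finitely many concept values and exact population optima. Case (a) excludes grids in which a concept has three equally spaced values, and case (b) relies on exact equality of label distributions. We give no guarantee for continuous concepts or approximate matches.

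## A Proofs

**Theorem 1 (restated).** *Under Assumptions 1–3, every minimizer $f$ of (1) satisfies $z=Vf+a$ with $V$ invertible.*

*Proof.* Up to a constant, (1) is the expected Kullback–Leibler divergence between $p(\cdot\mid x)$ and $q(\cdot\mid x)$. The encoder $z$ can make it zero, so every minimizer has $q=p$ at every input. Taking log-odds against label 1 gives $Wz=\hat Wf+\gamma$, where $W$ and $\hat W$ have rows $w_c-w_1$ and $\hat w_c-\hat w_1$, and $\gamma$ is constant. By Assumption 3(i), $W$ has a left inverse, and applying it gives $z=Vf+a$. Since every $n_r\ge2$, the grid lies in no affine hyperplane, so $V$ is invertible. ∎

**Theorem 2 (restated).** *Under Assumptions 1–3, in case (a) or (b), every count-optimal encoder, and in particular every solution, is disentangled.*

*Proof.* Halving $f$ and the shifts while doubling the weights $\hat w_c$ preserves (1) and divides (2) by four. A solution therefore has zero loss in (2), matches every pair, and is count-optimal.

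Let $f$ be count-optimal, and let $v_1,\dots,v_d$ be the columns of $V$ from Theorem 1. Some term in the expansion of $\det V$ is nonzero, so we may renumber the columns so that $v_r^r\ne0$ for every $r$.

The group of $x$ depends only on $z(x)$, so we regard the groups as subsets of $\mathcal Z$. For $v\neq0$, let $L(v)$ be the set of unordered pairs of distinct groups that meet a common line with direction $v$. A difference in $f$ is 1-sparse exactly when the corresponding difference in $z$ is a nonzero multiple of some $v_r$. Hence

$$N(f)=\Big|\bigcup_rL(v_r)\Big|,\qquad N(z)=\Big|\bigcup_rL(e_r)\Big|.$$

Let $U_r$ consist of the pairs that lie in $L(e_r)$ and in no other $L(e_s)$. We claim that

$$|L(v)|<|U_r|\qquad\text{whenever }v^r\ne0\text{ and }v^s\ne0\text{ for some }s\ne r.\tag{4}$$

*Case (a).* Suppose $y,y'\in\mathcal Z$ satisfy $y'-y=tv$ with $t>0$. Their projections to $\mathcal Z_r\times\mathcal Z_s$ form a segment of slope $v^s/v^r$. By genericity there is at most one such segment, and it determines $y^r$, $y^s$ and $t$. Only the other coordinates of $y$ remain free, so $|L(v)|\le|\mathcal Z|/(n_rn_s)\le K$. On the other hand, a pair differentiated by $r$ lies in $L(e_r)$ by sufficiency, since the interchanged vector belongs to the grid. By necessity it lies in no $L(e_j)$ with $j\neq r$. Thus $|U_r|>K$.

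*Case (b).* By Assumption 3(i), the log-odds determine $z$, so each group is one point of $\mathcal Z$. Every point belongs to exactly $n_r-1\ge1$ pairs of $U_r=L(e_r)$. It belongs to at most $n_r-1$ pairs of $L(v)$, because points on a line with direction $v$ have distinct $r$-th coordinates. Choose $y\in\mathcal Z$ that maximizes $v^ry^r$ and minimizes $v^sy^s$. Then $y+tv$ leaves the grid in coordinate $r$ if $t>0$, and in coordinate $s$ if $t<0$. So $y$ belongs to no pair of $L(v)$, and summing over points gives (4).

To finish, let $R$ be the set of $r$ for which $v_r$ is not a multiple of $e_r$, and let $B=\bigcup_{r\notin R}L(e_r)$. The sets $B$ and $U_r$, $r\in R$, are pairwise disjoint. If $R$ were nonempty, (4) would give

$$N(f)\ \le\ |B|+\sum_{r\in R}|L(v_r)|\ <\ |B|+\sum_{r\in R}|U_r|\ \le\ N(z).$$

This contradicts count-optimality, because $z$ also minimizes (1). So the columns of $V$ lie along distinct coordinate axes, and $f$ is disentangled. ∎

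**Proof of Proposition 1.** Let the inputs be uniform on the grid of Example 1, with $g(x)=z(x)=x$. Index the labels by $\sigma\in\{-1,1\}^2$ and put $w_\sigma=\sigma$. The most probable label is the sign vector of $z$. Each concept differentiates the two pairs of quadrants that differ only in its sign, and Assumptions 1–3 hold.

The encoder $(z^1+z^2,\ z^1-z^2)$ is an invertible linear image of $z$, so it minimizes (1). The points listed in Example 1 make all six terms of (2) vanish, with shifts along both learned axes. This encoder is therefore a solution, and every solution has zero loss in (2). Under a disentangled encoder, points in opposite quadrants differ in both coordinates, so (2) is positive. No solution is disentangled. ∎

**Almost every grid is generic.** Treat the values $a_i$ of concept $r$ and $b_j$ of concept $s$ as variables. Consider two oblique segments, from $(a_i,b_j)$ to $(a_{i'},b_{j'})$ and from $(a_k,b_l)$ to $(a_{k'},b_{l'})$, oriented so that $i<i'$ and $k<k'$. Their slopes agree exactly when

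$$(a_{i'}-a_i)(b_{l'}-b_l)=(a_{k'}-a_k)(b_{j'}-b_j).$$

Comparing linear factors shows that this is a polynomial identity only if the segments coincide. The nongeneric choices thus lie in the zero sets of finitely many nonzero polynomials, and have measure zero. ∎
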